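# Tight Logarithmic Hardness for Training Latent Hinge-Minimax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent hinge-minimax classifier of Raviv, Hazan and Osadchy accepts a union of polyhedra. Its training objective adds the hinge loss of $m$ positive examples to one worst-case background probability per polyhedron. We determine, up to a constant factor, how well this objective can be approximated when the dimension is part of the input. A randomized polynomial-time algorithm achieves the factor $O(\log m)$. For some $c>0$, no polynomial-time algorithm achieves $c\log m$, unless NP has (correspondingly deterministic or randomized) algorithms with running time $N^{O(\log\log N)}$. The lower bound holds even if the learner may use any number of polyhedra and competes only with two half-spaces. With $C=\lfloor(\log m)^\gamma\rfloor$ polyhedra, for a fixed rational $0<\gamma<1$, the best factor is $m^{\Theta(1/C)}$, unless NP has randomized quasi-polynomial algorithms. We also show, unconditionally, that summing the background probabilities loses a worst-case factor of $\Theta(\min\{n,\log m\})$ in dimension $n$, compared with the exact minimax bound for non-convex sets.

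**Keywords:** Minimax, Union of Polyhedra, Hardness of Approximation, Chebyshev Bounds, Discrepancy

## 1. Introduction

Detection problems usually come with a few examples of the target and an abundance of background data. A learner can summarize the background by its mean and covariance, and charge a classifier its largest false positive rate over all distributions with these moments (Lanckriet et al. (2003)). For a convex acceptance region, this rate has a closed form due to Marshall and Olkin (1960).

Raviv et al. (2018) used this formula to define the *Latent Hinge-Minimax* (LHM) classifier, a union of $C$ components, each an intersection of $K$ half-spaces. Its mixed risk is the hinge loss of the positives plus the sum of the components' Marshall-Olkin bounds. They train it by alternating between fitting the components and reassigning the positives, with no guarantee on the distance from the optimum. They also suggest extending the Marshall-Olkin bound to non-convex sets. We ask how much can be gained from a better training algorithm, and how much from such an extension.

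Our main result is a lower bound for every polynomial-time training algorithm. The table lists the approximation factors for $m$ positives. Here $c>0$ is an absolute constant, $\gamma\in(0,1)$ is a fixed rational, and $\varepsilon>0$ is arbitrary.

| Components allowed | Achievable (randomized) | Not achievable | Unless NP is solvable in time |
|---|---|---|---|
| any number | $O(\log m)$ | $c\log m$ | $N^{O(\log\log N)}$ |
| $C=\lfloor(\log m)^\gamma\rfloor$ | $m^{O(1/C)}$ | $m^{c/C}$ | $2^{(\log N)^{O(1)}}$ |
| fixed $C\ge3$ | $m^{O(1/C)}$ | $2^{(\log m)^{1-\varepsilon}}$ | $2^{(\log N)^{O(1)}}$ |

The lower bounds allow any $K$ and compare the learner only with unions of two half-spaces. The last one also holds for $C=2$. The last two remain true when the sum over components is replaced by the exact minimax risk of the union.

The exact risk of a non-convex set is described by moment duality (Isii (1962); Bertsimas and Popescu (2005); Vandenberghe et al. (2007)). We show that the best summed risk exceeds it by a worst-case factor of $\Theta(\min\{n,\log m\})$ for $m$ points in $\mathbb R^n$. For arbitrary Borel sets the worst-case factor lies between $n$ and $2n$.

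Raviv and Osadchy (2017) remarked that finding the optimal latent assignment has exponential complexity. We know of no earlier hardness of approximation result for the LHM risk. Lower bounds for learning intersections of half-spaces (Klivans and Sherstov (2009); Khot and Saket (2011)) use examples from both classes. Our instances differ in that the background carries no information: it has zero mean and identity covariance.

The closest optimization problem is to minimize $\|w\|^2$ subject to $|w^\top x_k|\ge1$ for $k\le m$. Luo et al. (2007) showed that it is NP-hard and gave an $O(m^2)$ approximation. So et al. (2008) analyzed Gaussian rounding to higher rank, and our algorithm is an application of their method. Our lower bounds show, under the assumptions in the table, that the first problem has no $2^{(\log m)^{1-\varepsilon}}$ approximation. They also show that efficient rank reduction with constant loss needs logarithmic rank, even when a solution of rank one exists. The Boolean analogue is to cover a satisfiable constraint system by few assignments (Guruswami et al. (2002)). There the hardness results known to us reach only a small power of $\log m$ (Khot and Saket (2017)).

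Our reduction uses the smooth repeated game of Khot (2002) and enforces consistency by linear equations, as in Khot and Saket (2011) and Guruswami et al. (2016). Two further ingredients make it tight. First, we build a test that detects a large coordinate in any solution of cost $\Gamma$ and uses only $2^{O(\Gamma)}$ examples. It is based on the partial coloring method of Beck (1981) and Spencer (1985). Second, a polynomial extrapolation argument lets the game have $O(\log\Gamma)$ coordinates, where the usual smoothness argument needs a power of $\Gamma$.

Section 2 defines the risks and compares the summed risk with the exact one. Section 3 gives the training algorithm. Section 4 proves the lower bounds: the tests are built in Section 4.1, the reduction in Section 4.2, and the consequences for training in Section 4.3. Section 5 concludes.

## 2. Summed and Exact Risks of the LHM Classifier

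Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base two, and $\Sigma$ is positive definite.

### 2.1. Mixed Risk

**Definition 1** *An LHM model $W$ consists of affine functions $f^i_j:\mathbb R^n\to\mathbb R$, for $i\le C$ and $j\le K$. Constant functions are allowed. Its components are $Q^i=\{x: f^i_j(x)\ge0 \text{ for all } j\}$, and it accepts $\bigcup_iQ^i$.*

**Definition 2** *Let $\Omega(\mu,\Sigma)$ be the set of distributions with mean $\mu$ and covariance $\Sigma$. The background risk of a Borel set $S$ is*
$$L^B(S)=\sup_{Z\in\Omega(\mu,\Sigma)}Z(S).$$

**Definition 3** *Fix a rational margin $\alpha>0$. Given a list $X$ of $m$ positives and an assignment $\varphi:X\to\{1,\dots,C\}$, the mixed risk is*
$$L^{HB}(W,\varphi)=\sum_{x\in X}\max_j\max\{0,\alpha-f^{\varphi(x)}_j(x)\}+\sum_{i=1}^CL^B(Q^i).\tag{1}$$
*We write $\mathrm{OPT}$ for its infimum over all $C,K,W,\varphi$, and $\mathrm{OPT}_2$ for its infimum with $C=2$ and $K=1$.*

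This is Eq. 20 of Raviv et al. (2018), with the offsets made explicit. A training algorithm receives rational $\mu,\Sigma,X$ and returns a rational model with an assignment. A positive that lies in no component contributes more than $\alpha$ to Eq. 1.

A polynomial $q$ of degree at most two has the same expectation under every member of $\Omega(\mu,\Sigma)$, which we denote by $\langle q\rangle$. For affine $f$, Markov's inequality gives
$$L^B(\{f\ge1\})\le\langle f^2\rangle.\tag{2}$$
The Marshall-Olkin theorem states that a nonempty closed convex set $Q$ has $L^B(Q)=1/(1+d^2)$, where $d^2=\min_{x\in Q}(x-\mu)^\top\Sigma^{-1}(x-\mu)$. As a result, every component can be replaced by a half-space of the same risk.

**Lemma 1** *Let $Q$ be a nonempty closed convex set.*

*(a) If $\mu=0$, $\Sigma=I$ and $L^B(Q)<1$, there is a vector $w$ with $w^\top x\ge1$ on $Q$ and $\|w\|^2=L^B(Q)/(1-L^B(Q))$.*

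*(b) For any $\mu,\Sigma$, there is an affine $f$ with $f\ge1$ on $Q$ and $\langle f^2\rangle=L^B(Q)$.*

**Proof** For (a), let $x^*$ be the point of $Q$ nearest to the origin and take $w=x^*/\|x^*\|^2$. For (b), change coordinates so that $\mu=0$ and $\Sigma=I$. If $L^B(Q)=1$, take $f=1$. Otherwise take $f(x)=(\|w\|^2+w^\top x)/(1+\|w\|^2)$, which has $\langle f^2\rangle=\|w\|^2/(1+\|w\|^2)=L^B(Q)$. ■

### 2.2. The Loss from Summing over Components

Let $L^{\rm sum}(X)$ be the infimum of $\sum_iL^B(Q^i)$ over all models that accept a set $X$. Clearly $L^B(X)\le L^{\rm sum}(X)$. To bound the ratio, we use the duality theorem of Isii (1962): for $\Sigma\succ0$ and Borel $X$,
$$L^B(X)=\inf\{\langle q\rangle:\ \deg q\le2,\ q\ge0\text{ on }\mathbb R^n,\ q\ge1\text{ on }X\}.\tag{3}$$
We also need two standard tools, which are used again later. The first is Gaussian rounding (Luo et al. (2007); So et al. (2008)).

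**Lemma 2** *Let $q=\sum_if_i^2$ with $f_i$ affine, and suppose $q\ge1$ on a set $X$ of at most $m$ points. For $j\le k$, put $g_j=(4m)^{1/k}\sum_i\zeta_{ji}f_i$, where the $\zeta_{ji}$ are independent standard Gaussians. With probability at least $1/4$,*
$$\max_j|g_j(x)|\ge1\ \text{ for all }x\in X,\qquad\text{and}\qquad\sum_j\langle g_j^2\rangle\le2k(4m)^{2/k}\langle q\rangle.$$

**Proof** For $x\in X$, the values $g_j(x)$ are independent centered Gaussians of variance at least $(4m)^{2/k}$. Each lies in $(-1,1)$ with probability at most $(4m)^{-1/k}$. By a union bound, the first property fails with probability at most $1/4$. By Markov's inequality, the second fails with probability at most $1/2$. ■

The second tool is a partial coloring lemma, proved by the entropy argument that goes back to Beck (1981) and Spencer (1985).

**Lemma 3** *Let $Y_1,\dots,Y_T\in\mathbb R^C$ and $\Delta>0$ satisfy $72\sum_k\|Y_k\|^2<\Delta^2T$. Then some $\chi\in\{0,\pm1\}^T$ with more than $T/4$ nonzero entries has $\|\sum_k\chi_kY_k\|_\infty\le\Delta$.*

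**Proof** Let $S=\sum_k\epsilon_kY_k$ with independent uniform signs, and let $\sigma_j^2=\mathbb ES_j^2$. Let $I_j$ be the integer nearest to $S_j/(2\Delta)$, with ties rounded up, and write $p_l=\Pr(I_j=l)$. Since $\mathbb ES_j^4\le3\sigma_j^4$, for $l\ne0$ we have
$$p_l\le\frac{3\sigma_j^4}{(2|l|-1)^4\Delta^4}.$$
Using $-p\ln p\le\sqrt p$ and $-p_0\ln p_0\le1-p_0$, we bound the entropy of $I_j$, in nats, by
$$2\sum_{l\neq0}\sqrt{p_l}\le4\sqrt3\cdot\frac{\pi^2}8\cdot\frac{\sigma_j^2}{\Delta^2}\le\frac{9\sigma_j^2}{\Delta^2}.$$
Hence $(I_1,\dots,I_C)$ has entropy less than $T/8$, and it takes some value with probability greater than $e^{-T/8}$.

By Hoeffding's inequality, a Hamming ball of radius $T/4$ has probability at most $e^{-T/8}$. So two sign vectors $\epsilon,\epsilon'$ that give this value differ in more than $T/4$ places. Take $\chi=(\epsilon-\epsilon')/2$. ■

**Theorem 4** *Fix $n\geq1$, $\mu$ and $\Sigma$.*

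*(a) For $m\ge3$, the supremum of $L^{\rm sum}(X)/L^B(X)$ over nonempty sets of at most $m$ points is $\Theta(\min\{n,\log m\})$, with absolute constants.*

*(b) The supremum over all nonempty Borel sets lies in $[n,2n]$.*

**Proof** We may assume $\mu=0$ and $\Sigma=I$.

*Upper bounds.* Let $q$ be feasible in Eq. 3. Write $q=b+\sum_{i=1}^nf_i^2$, where $b=\min q\ge0$ and the $f_i$ are affine. If $\langle q\rangle\ge1$, the single component $\mathbb R^n$ has risk at most $\langle q\rangle$. Otherwise $b<1$, and the $2n$ sets $\{\pm f_i\ge\sqrt{(1-b)/n}\}$ cover $X$. By Eq. 2, their risks sum to at most
$$2n\,\frac{\langle q\rangle-b}{1-b}\le2n\langle q\rangle.$$
If $|X|\le m$, apply Lemma 2 with $k=\lceil\log4m\rceil$. The sets $\{\pm g_j\ge1\}$ cover $X$, and their risks sum to at most $16k\langle q\rangle$.

*Lower bound in (a).* Let $T=\min\{n,\lfloor\log_3m\rfloor\}$. Let $X$ consist of the points $\sqrt T\chi$, padded with zeros, where $\chi\in\{0,\pm1\}^T$ has more than $T/4$ nonzero entries. On $X$ we have $\sum_{k\le T}x_k^2>T^2/4$, so $L^B(X)\le4/T$.

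Suppose a model accepts $X$ with summed risk below $1/576$. Lemma 1 gives vectors $w_j$ with $\sum_j\|w_j\|^2<1/288$ and $\max_jw_j^\top x\ge1$ on $X$. Apply Lemma 3 with $Y_k=\sqrt T\,(w_{j,k})_j$ and $\Delta=1/2$. It produces $x\in X$ with $|w_j^\top x|\le1/2$ for all $j$, a contradiction. The ratio is therefore at least $T/2304$.

*Lower bound in (b).* Ball and Prodromou (2009) proved that if $\sum_ju_ju_j^\top=I$ and $A\succeq0$, then some $p$ satisfies $\max_j|u_j^\top p|\le1$ and $p^\top Ap\ge\operatorname{tr}A$. We apply this as Ivanov and Naszódi (2022) do.

Let $X$ be the sphere of radius $R$ about the origin, so that $L^B(X)\le n/R^2$. A model that accepts $X$ with summed risk $\eta<1$ gives, by Lemma 1, spanning vectors $w_j$ such that $P=\sum_jw_jw_j^\top$ has trace at most $\eta/(1-\eta)$. Take $u_j=P^{-1/2}w_j$ and $A=P^{-1}$. The point $x=P^{-1/2}p$ satisfies $\max_j|w_j^\top x|\le1$ and
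$$\|x\|^2\ge\operatorname{tr}P^{-1}\ge n^2/\operatorname{tr}P.$$
Since $Rx/\|x\|$ is accepted, $\|x\|\le R$. Thus $\eta\ge n^2/(R^2+n^2)$, and the claim follows as $R\to\infty$. ■

## 3. LHM Training by Semidefinite Programming

Nonnegative quadratic polynomials correspond to positive semidefinite matrices of order $n+1$. The following is therefore a semidefinite program:
$$\text{minimize }\ \langle q\rangle+\alpha\sum_{x\in X}\xi_x\qquad\text{subject to }\ q\ge0,\quad\xi_x\ge0,\quad q(x)\ge1-\xi_x\ \ (x\in X).\tag{4}$$

> **Algorithm 1** Training with $2k+1$ half-spaces
>
> **Input:** $\mu,\Sigma,X,k$.
>
> 1. Find a feasible $(q,\xi)$ for Eq. 4 whose value is at most twice the optimum.
> 2. Let $X'=\{x\in X:q(x)<1/2\}$.
> 3. Apply Lemma 2 to $2q$ and $X\setminus X'$, and repeat until both conclusions hold.
> 4. Output the components defined by $\alpha(\pm2g_j-1)$, and an empty component defined by the constant $-\alpha$.
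> 5. Assign $X'$ to the empty component. Assign every other $x$ to a component with $\pm g_j(x)\ge1$.

**Theorem 5** *Algorithm 1 runs in expected time polynomial in $k$ and the input size. Its output has mixed risk $O(k\,m^{2/k})\cdot\mathrm{OPT}$. For $k=\lceil\log4m\rceil$, the factor is $O(\log 2m)$.*

**Proof** Given any model, let $q$ be the sum of the squares of the functions that Lemma 1(b) provides for its nonempty components. Set $\xi_x=1$ for the rejected positives and $\xi_x=0$ for the others. This pair is feasible, and its value is at most the mixed risk. So the value $S$ found in step 1 is at most $2\,\mathrm{OPT}$.

Every $x\in X'$ has $\xi_x>1/2$ and pays hinge loss $2\alpha$, while the other positives pay nothing. The total hinge loss is thus at most $4S$. By Eq. 2, the background part is at most $8\sum_j\langle g_j^2\rangle\le32k(4m)^{2/k}S$.

For the running time, Cauchy-Schwarz gives $q(x)\le(1+(x-\mu)^\top\Sigma^{-1}(x-\mu))\langle q\rangle$ for every $q\ge0$. Hence the optimum of Eq. 4 is at least $2^{-\mathrm{poly}}$ in the input size. The program is strictly feasible and its variables can be bounded by $2^{\mathrm{poly}}$, so the ellipsoid method performs step 1 in polynomial time (Grötschel et al. (1988)). For the same reason, carrying out step 3 with polynomially many bits affects only the constants. ■

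## 4. Lower Bounds for LHM Training

By Lemma 1, a model of small risk yields a family of short vectors. We first prove hardness in these terms.

**Definition 4** *Vectors $w_1,\dots,w_C$ form a* cover *of $X$ if $\max_j|w_j^\top x|\ge1$ for every $x\in X$. The* cost *of the cover is $\sum_j\|w_j\|^2$.*

### 4.1. Detecting a Large Coordinate

A one-dimensional example explains the test. Let $V(1),\dots,V(\Lambda)$ be real numbers whose squares sum to one. If one of them equals $1$, every signed sum $\sum_ay_aV(a)$ has absolute value $1$. If all of them are small, some choice of signs nearly cancels. We need a short list of sign patterns, fixed in advance, that finds such a cancellation when the $V(a)$ are vectors.

**Definition 5** *A set $\mathcal Y\subseteq\{\pm1\}^\Lambda$ is a $(G,\tau,C)$-detector if the following holds. Whenever $V(1),\dots,V(\Lambda)\in\mathbb R^C$ satisfy $\sum_a\|V(a)\|^2\le G$ and $\max_a\|V(a)\|<\tau$, some $y\in\mathcal Y$ has $\|\sum_ay_aV(a)\|_\infty<1$.*

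**Lemma 6** *The sign vectors with at most $C$ sign changes form a $(G,1/(2C),C)$-detector for every $G$. There are at most $2\Lambda^C$ of them.*

**Proof** Hobby and Rice (1965) proved that for any $C$ integrable functions on an interval, some $\pm1$-valued function $\sigma$ with at most $C$ sign changes is orthogonal to all of them. Apply this to the coordinates of the function equal to $V(a)$ on $(a-1,a)$. If $\bar y_a$ is the average of $\sigma$ on that interval, then $\sum_a\bar y_aV(a)=0$.

Let $y_a$ be the value of $\sigma$ just to the right of $a-1$. Then $y$ has at most $C$ sign changes. It differs from $\bar y$ in at most $C$ places, each by at most $2$. Hence $\|\sum_ay_aV(a)\|\le2C\max_a\|V(a)\|<1$. ■

For an unrestricted learner, the detector must not depend on $C$.

**Lemma 7** *For integers $G,\Lambda\ge2$, one can construct in time $2^{O(G)}\Lambda^{O(\log G)}$ a single set $\mathcal Y$ that is a $(G,2^{-25}/G,C)$-detector for every $C$.*

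**Proof** Let $\theta=31/32$. There is one round for each integer $t\ge0$ with $G\theta^{4t}>1/16$, so there are $O(\log G)$ rounds. Put $\Delta_t=\theta^t/64$, and let $T_t$ be the least power of two that is at least $2^{20}G\theta^{2t}$. Then
$$\sum_t\Delta_t\le\tfrac12,\qquad T_t\le2^{21}G,\qquad\sum_tT_t=O(G).$$
Let $\mathcal H_t$ be a family of maps $a\mapsto(\psi(a),\sigma(a))\in\{1,\dots,T_t\}\times\{\pm1\}$ whose values are uniform and pairwise independent. Truncated affine maps over a field of characteristic two give such a family, of size $(\Lambda G)^{O(1)}$.

*Construction.* Initially all indices are unsigned. In round $t$, choose $(\psi,\sigma)\in\mathcal H_t$ and $\chi\in\{0,\pm1\}^{T_t}$. Every unsigned $a$ with $\chi_{\psi(a)}\ne0$ receives the sign $y_a=\sigma(a)\chi_{\psi(a)}$. After the last round, choose a member of $\mathcal H_0$ and set $y_a=\sigma(a)$ on the remaining indices.

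Let $\mathcal Y$ contain the outcomes of all these choices. Their number is at most $3^{\sum_tT_t}(\Lambda G)^{O(\log G)}=2^{O(G)}\Lambda^{O(\log G)}$.

*Analysis.* Let $V$ be as in Definition 5, with $\tau=2^{-25}/G$. Call $\|V(a)\|^2$ the mass of $a$, and let $\nu$ be the total mass of the unsigned indices. Once $\nu\le1/16$, we choose $\chi=0$ in all remaining rounds. Until then, we maintain $\nu\le G\theta^{4t}$ at the start of round $t$.

Consider such a round, and write $T=T_t$. For a random member of $\mathcal H_t$, let $\nu_k$ and $Y_k$ be the sums of $\|V(a)\|^2$ and of $\sigma(a)V(a)$, respectively, over the unsigned $a$ with $\psi(a)=k$. Each $\nu_k$ has mean $\nu/T$ and variance at most $\tau^2\nu/T$. Chebyshev's inequality gives
$$\Pr\Big(\min_k\nu_k<\frac{\nu}{2T}\Big)\le\frac{4T^2\tau^2}{\nu}\le64T^2\tau^2\le\frac14.$$
Pairwise independence also gives $\mathbb E\sum_k\|Y_k\|^2=\nu$. So some member of $\mathcal H_t$ satisfies both $\min_k\nu_k\ge\nu/(2T)$ and $\sum_k\|Y_k\|^2\le2\nu$. For this member,
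$$72\sum_k\|Y_k\|^2\le144\,G\theta^{4t}<256\,G\theta^{4t}\le\Delta_t^2T.$$
Choose $\chi$ by Lemma 3. The newly signed indices contribute at most $\Delta_t$ to $\|\sum_ay_aV(a)\|_\infty$. Their mass is at least $(T/4)\cdot\nu/(2T)=\nu/8$. Since $7/8\le\theta^4$, the invariant is preserved.

After the last round, $\nu\le1/16$. By pairwise independence, some final choice makes the signed sum over the remaining indices have Euclidean norm at most $1/4$. Altogether $\|\sum_ay_aV(a)\|_\infty\le3/4$. ■

In both lemmas $\tau$ is independent of $\Lambda$. This allows us to choose $\Lambda$ after $\tau$ below.

### 4.2. Hardness of Finding a Cheap Cover

#### 4.2.1. A Repeated Game with Few Changed Coordinates

The PCP theorem (Arora and Safra (1998); Arora et al. (1998)) transforms a SAT instance, in polynomial time, into a 3-CNF formula with three distinct variables per clause. Satisfiability is preserved. If the instance is unsatisfiable, every assignment violates at least a fixed positive fraction of the clauses. We discard variables that occur in no clause.

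In the clause-variable game, one player receives a random clause and names one of its seven satisfying assignments. The other player receives a random variable of that clause and names its value. They win if their answers agree. By the parallel repetition theorem (Raz (1998)), there is an absolute constant $\rho<1$ such that, in the unsatisfiable case, they win $t$ independent copies simultaneously with probability at most $\rho^t$.

Fix a length $M$. A *query* $z$ is an $M$-tuple whose entries are clauses or variables. A *label* of $z$ gives a satisfying assignment for each clause entry and a bit for each variable entry, with no consistency required between entries. A query $u$ is *full* if all its entries are clauses, in which case it has $\Lambda=7^M$ labels.

For full $u$, write $u\to z$ if each $z_i$ is either $u_i$ or a variable of $u_i$. Restriction then defines a map $\pi_{uz}$ from labels of $u$ to labels of $z$. Let $D_p$ be the following distribution of pairs $(u,z)$. Draw a uniform full query $u$. Then replace each entry, independently with probability $p$, by a uniformly chosen one of its variables.

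**Lemma 8** *Suppose the formula is unsatisfiable. For any choice of labels $a(u)$ for the full queries and $b(z)$ for all queries,*
$$\Pr_{D_p}\big(\pi_{uz}(a(u))=b(z)\big)\le e^{-(1-\rho)pM}.$$

**Proof** Condition on the set $I$ of replaced entries and on the clauses outside $I$. The labels then define strategies for $|I|$ copies of the game. So the probability is at most $\mathbb E\rho^{|I|}=(1-p+p\rho)^M$. ■

#### 4.2.2. Survival of a Large Coordinate

Given an integer $\Gamma\ge2$ and $0<\tau\le1$, set
$$h=\Big\lceil\frac7{1-\rho}\Big\rceil,\qquad s=\Big\lceil\log\frac{8\sqrt\Gamma}\tau\Big\rceil,\qquad M=2^{15}h^2s,\qquad p_i=\frac{(s+i)h}M\quad(0\le i<s).\tag{5}$$
When vectors indexed by labels are summed along $\pi_{uz}$, many small vectors may cancel a large one. The next lemma shows that this cannot happen at all the rates $p_i$ at once.

**Lemma 9** *Let $u$ be a full query, and let vectors $V_u(a')\in\mathbb R^C$, indexed by its labels, satisfy $\sum_{a'}\|V_u(a')\|^2\le4\Gamma$. For $u\to z$, put $V_z(b)=\sum_{a':\pi_{uz}(a')=b}V_u(a')$. If $\|V_u(a)\|\ge\tau$, then for some $i<s$,*
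$$\mathbb E_{D_{p_i}}\big[\|V_z(\pi_{uz}(a))\|\ \big|\ u\big]\ge8^{-s}\tau/2.$$

**Proof** Define
$$\Phi(p)=\mathbb E_{D_p}\big[V_z(\pi_{uz}(a))\mid u\big]=\sum_{a'}\Pr_{D_p}\big(\pi_{uz}(a')=\pi_{uz}(a)\mid u\big)\,V_u(a').$$
Suppose $a'$ differs from $a$ in exactly $k$ entries. Their restrictions agree if and only if each of these entries is replaced by a variable on which they agree. This has probability $p^k$ times a number in $[0,1]$ that does not depend on $p$. There are $\binom Mk6^k$ such labels $a'$. Hence $\Phi(p)=\sum_{k=0}^Mp^k\phi_k$, where $\phi_0=V_u(a)$ and, by Cauchy-Schwarz,
$$\|\phi_k\|^2\le4\Gamma\binom Mk6^k.$$
For $k\ge s$, we use $\binom Mk\le(eM/s)^k$ and $p_i\le2sh/M$ to obtain
$$p_i^k\|\phi_k\|\le2\sqrt\Gamma\Big(\frac{24e\,sh^2}M\Big)^{k/2}\le2\sqrt\Gamma\,16^{-k}.\tag{6}$$

We now extrapolate $\Phi$ to $p=0$. The Lagrange weights $\beta_i=\prod_{l\ne i}\frac{s+l}{l-i}$, where $0\le l<s$, satisfy $\sum_i\beta_i=1$ and $\sum_i\beta_ip_i^k=0$ for $1\le k<s$. Moreover,
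$$\sum_i|\beta_i|\le\frac{(2s-1)!}{s!}\sum_i\frac1{i!\,(s-1-i)!}=\binom{2s-1}s2^{s-1}\le8^s.$$
By Eq. 6 and the choice of $s$,
$$\Big\|\sum_i\beta_i\Phi(p_i)-V_u(a)\Big\|\le8^s\cdot4\sqrt\Gamma\,16^{-s}\le\frac\tau2.$$
So $\|\Phi(p_i)\|\ge8^{-s}\tau/2$ for some $i$, and Jensen's inequality completes the proof. ■

#### 4.2.3. The Reduction

**Theorem 10** *There are two deterministic reductions from a SAT instance of size $N\geq2$ and an integer $\Gamma\ge2$ to a list $X$ of rational vectors. In both, if the instance is satisfiable, some unit vector $w$ has $|w^\top x|=1$ for all $x\in X$.*

*(a) The first runs in time $N^{O(\log\Gamma)}2^{O(\Gamma)}$. If the instance is unsatisfiable, every cover of $X$ costs more than $\Gamma$.*

*(b) The second also receives an integer $1\le C\le\Gamma$ and runs in time $\Gamma^{c_0(C+\log N)}$, for an absolute integer constant $c_0$. If the instance is unsatisfiable, every cover of $X$ by at most $C$ vectors costs more than $\Gamma$.*

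**Proof** Put $G=4\Gamma$. Take $\tau=2^{-25}/G$ in case (a), and $\tau=1/(2C)$ in case (b). In both cases Eq. 5 gives $M=O(\log\Gamma)$ and $\Lambda=\Gamma^{O(1)}$. Let $\mathcal Y$ be the detector of Lemma 7 in case (a), and that of Lemma 6 in case (b). Identify the labels of each full query with $\{1,\dots,\Lambda\}$.

*Construction.* Consider real arrays $v=(v_z(b))$, indexed by queries and their labels. Let $U$ be the subspace defined by
$$v_z(b)=\sum_{a:\pi_{uz}(a)=b}v_u(a)\qquad\text{for all }u\to z\text{ and all }b.\tag{7}$$
Define the quadratic form
$$\mathcal E(v)=\frac12\,\mathbb E_u\|v_u\|^2+\frac1{2s}\sum_{i<s}\mathbb E_{D_{p_i}}\|v_z\|^2.\tag{8}$$
It is diagonal with rational coefficients. It is positive definite on $U$, because the blocks $v_u$ determine $v$.

A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, as the binary expansion of $ab$ shows. So we can compute a rational matrix $F$ with $\mathcal E(v)=\|Fv\|^2$. For every full query $u$ and every $y\in\mathcal Y$, let $x_{u,y}$ be the unique vector in the subspace $FU$ such that
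$$x_{u,y}^\top Fv=y^\top v_u\qquad\text{for all }v\in U.$$
Let $X$ be the list of these vectors. The arrays have $N^{O(M)}$ coordinates, and each $x_{u,y}$ is found by Gaussian elimination. Together with the sizes of the detectors, this gives the stated running times.

*Satisfiable case.* Let $v_z$ be the indicator of the label that a fixed satisfying assignment induces on $z$. Then $v\in U$, $\mathcal E(v)=1$, and $y^\top v_u=\pm1$ for all $u$ and $y$. Take $w=Fv$.

*Unsatisfiable case.* Suppose that $w_1,\dots,w_C$ is a cover of cost at most $\Gamma$. In case (a), $C$ is arbitrary. In case (b), we add zero vectors so that there are exactly $C$.

Orthogonal projection onto $FU$ preserves the inner products with $X$ and does not increase the cost. We may therefore assume $w_j=Fv^j$ with $v^j\in U$. Put
$$V_z(b)=(v^1_z(b),\dots,v^C_z(b)),\qquad\nu(z)=\sum_b\|V_z(b)\|^2.$$
By Eq. 8,
$$\mathbb E_u\,\nu(u)\le2\Gamma,\qquad\frac1s\sum_i\mathbb E_{D_{p_i}}\nu(z)\le2\Gamma.\tag{9}$$

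Call a full query $u$ good if $\nu(u)\le4\Gamma$. At least half of the full queries are good. The cover property says that $\|\sum_ay_aV_u(a)\|_\infty\ge1$ for all $y\in\mathcal Y$. Since $\mathcal Y$ is a detector, every good $u$ has a label $a(u)$ with $\|V_u(a(u))\|\ge\tau$. Choose $a(u)$ arbitrarily for the other full queries. By Eq. 7, Lemma 9 applies to every good $u$, and so
$$J:=\frac1s\sum_i\mathbb E_{D_{p_i}}\|V_z(\pi_{uz}(a(u)))\|\ge\frac{8^{-s}\tau}{4s}.\tag{10}$$

To bound $J$ from above, fix $i$ and let $r_z(b)=\Pr_{D_{p_i}}(\pi_{uz}(a(u))=b\mid z)$. Apply Lemma 8 with $b(z)$ a most likely label under $r_z$. Since $p_iM\ge sh$,
$$\mathbb E\sum_br_z(b)^2\le\mathbb E\max_br_z(b)\le e^{-7s}\le32^{-2s}.$$
Cauchy-Schwarz gives
$$\mathbb E_{D_{p_i}}\|V_z(\pi_{uz}(a(u)))\|=\mathbb E\sum_br_z(b)\|V_z(b)\|\le32^{-s}\big(\mathbb E_{D_{p_i}}\nu(z)\big)^{1/2}.$$
Averaging over $i$ and using Eq. 9, we get $J\le32^{-s}\sqrt{2\Gamma}$. With Eq. 10, this implies
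$$4^s\le\frac{4s\sqrt{2\Gamma}}\tau<s\,2^s,$$
which is impossible. ■

### 4.3. Lower Bounds for the Mixed Risk

We transfer Theorem 10 to the mixed risk by moving the positives far from the background mean.

**Lemma 11** *Let $X$ be an output of Theorem 10, and let $R$ be a positive integer with $\Gamma/(2R^2)<\min\{\alpha,1/2\}$. Consider the training problem with $\mu=0$, $\Sigma=I$ and positives $RX$.*

*If the SAT instance is satisfiable, then $\mathrm{OPT}_2\le8/R^2$. If it is unsatisfiable, the mixed risk exceeds $\Gamma/(2R^2)$ for every model in case (a), and for every model with at most $C$ components in case (b).*

**Proof** In the satisfiable case, use the two affine functions $\alpha(\pm2w^\top x/R-1)$. At each positive one of them equals $\alpha$, so the hinge loss is zero. By Eq. 2, each half-space has background risk at most $4/R^2$.

Conversely, suppose a model has mixed risk at most $\Gamma/(2R^2)$. This is less than $\alpha$, so the model accepts all the positives. It is also less than $1/2$, so Lemma 1(a) gives each nonempty component $Q^i$ a vector $w_i$ with $\|w_i\|^2\le2L^B(Q^i)$. The vectors $Rw_i$ form a cover of $X$ of cost at most $\Gamma$. ■

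The mixed risk of a given model can be computed in polynomial time by convex quadratic programming. Hence an algorithm that achieves $(\Gamma/16)\,\mathrm{OPT}_2$ on these inputs decides satisfiability. We state the consequences for deterministic algorithms. For randomized ones, replace P by BPP and DTIME by BPTIME.

**Theorem 12** *There is an absolute constant $c>0$ with the following property, for every fixed margin $\alpha$. Consider polynomial-time training algorithms that may use any number of components and hyperplanes.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, none guarantees mixed risk at most $c\log m\cdot\mathrm{OPT}_2$ for all large $m$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, none guarantees a constant multiple of $\mathrm{OPT}_2$.*

**Proof** For (b), use Theorem 10(a) with a constant $\Gamma$. For (a), use it with $\Gamma=\lceil\log N\log\log N\rceil$. Then $\log N\log\Gamma=O(\Gamma)$, so the running time and the number $m$ of positives are both at most $2^{O(\Gamma)}=N^{O(\log\log N)}$. Thus $\Gamma/16\ge c\log m$ for an absolute constant $c>0$, and Lemma 11 applies. ■

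Since $\mathrm{OPT}\le\mathrm{OPT}_2$, this matches Theorem 5 up to a constant factor. With fewer components the loss is much larger.

**Theorem 13** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. There is an absolute constant $c>0$ such that the following hold for every fixed margin $\alpha$, with no restriction on $K$.*

*(a) Let $\gamma\in(0,1)$ be rational. No polynomial-time algorithm that uses at most $C=\lfloor(\log m)^\gamma\rfloor$ components guarantees mixed risk at most $m^{c/C}\cdot\mathrm{OPT}_2$ for all large $m$.*

*(b) Let $C\ge2$ and $\varepsilon>0$ be fixed. No polynomial-time algorithm that uses at most $C$ components guarantees $2^{(\log m)^{1-\varepsilon}}\cdot\mathrm{OPT}_2$ for all large $m$.*

*Both statements remain true if $\sum_iL^B(Q^i)$ in Eq. 1 is replaced by the exact risk $L^B(\bigcup_iQ^i)$.*

**Proof** Given a large SAT instance, set
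$$C=\lceil\log N\rceil,\qquad m=2^{\lceil C^{1/\gamma}\rceil},\qquad\Gamma=\lfloor m^{1/(2c_0C)}\rfloor.$$
Then $\lfloor(\log m)^\gamma\rfloor=C$, and $m$ is quasi-polynomial in $N$. The quantity $m^{1/C}$ grows faster than every power of $C$. So with $c=1/(4c_0)$, we have $\Gamma\ge16\,C\,m^{c/C}$ for large $N$.

Theorem 10(b) runs in time at most $\Gamma^{2c_0C}\le m$. We repeat positives until there are exactly $m$, which does not affect Lemma 11. That lemma then excludes even the factor $C\,m^{c/C}$, and (a) follows.

For the exact risk, note that
$$\frac1C\sum_iL^B(Q^i)\le L^B\Big(\bigcup_iQ^i\Big)\le\sum_iL^B(Q^i).$$
A factor $m^{c/C}$ for the modified objective would therefore give the factor $C\,m^{c/C}$ for Eq. 1, which we have excluded.

Part (b) follows from (a) by choosing $\gamma<\varepsilon$. ■

These bounds also apply to learners that read the negative examples themselves. After padding the dimension $n$ to a perfect square, the $2n$ points $\pm\sqrt n\,e_i$ form a rational negative sample with mean $0$ and covariance $I$.

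The same instances give lower bounds for the problems studied by Luo et al. (2007) and So et al. (2008).

**Corollary 14** *Let the input be rational vectors $x_1,\dots,x_m$, with the promise that some unit vector $w$ satisfies $|w^\top x_k|\ge1$ for all $k$.*

*(a) Under the assumption of Theorem 12(a), no polynomial-time algorithm finds $A\succeq0$ with $x_k^\top Ax_k\ge1$ for all $k$ and $\operatorname{rank}(A)\operatorname{tr}(A)\le c\log m$, for all large $m$.*

*(b) Under the assumption of Theorem 13, for every $\varepsilon>0$, no polynomial-time algorithm finds $w'$ with $|w'^\top x_k|\ge1$ for all $k$ and $\|w'\|^2\le2^{(\log m)^{1-\varepsilon}}$, for all large $m$.*

**Proof** If $A=\sum_{j=1}^rw_jw_j^\top$ has rank $r$ and satisfies the constraints, then the vectors $\sqrt r\,w_j$ form a cover of cost $r\operatorname{tr}A$. A vector $w'$ as in (b) is a cover by itself. Apply Theorem 10 with the parameters from the proofs of Theorems 12 and 13, respectively. ■

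## 5. Conclusions and Future Work

Under the stated complexity assumptions, the best approximation factor for the LHM mixed risk is of order $\log m$. It is reached by one semidefinite program and $O(\log m)$ half-spaces, and additional components or hyperplanes cannot improve its order. With a fixed number of components, the factor is at least $2^{(\log m)^{1-\varepsilon}}$, and an exact non-convex Marshall-Olkin bound would not remove this obstacle. Summing the risks of the components also has an unconditional worst-case price of order $\min\{n,\log m\}$.

These are worst-case statements about the training objective. They do not bound the test error, and they do not conflict with the experiments of Raviv et al. (2018).

Three questions remain. The first is whether the logarithmic lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone. The second is whether, for fixed $C$, the lower bound can be raised to a power of $m$. The third is the exact constant in Theorem 4(b).
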